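# A Short Proof of the Echo State Conditions for Deep Reservoir Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

**Background** Gallicchio and Micheli gave a necessary condition and a sufficient condition for the Echo State Property (ESP) of a stack of reservoirs. Their proofs treat the stack as a single system, through its block Jacobian and through contraction coefficients propagated from layer to layer.

**Methods** We look only at the lowest layer in which two trajectories disagree. That layer receives the same signal in both trajectories, exactly or in the limit, so the coupling between layers never has to be estimated.

**Results** The sufficient condition follows from one convergent subsequence, under the weaker hypothesis that every layer has a positive leaking rate and a recurrent matrix of norm at most 1. The necessary condition follows by starting the lower layers at zero. Its original statement needs a correction: the biases are to be zero, and the bound on the global spectral radius is $\rho_g<1$ for the linearized network but $\rho_g\le 1$ for the non-linear one. We prove both bounds and give counterexamples to the uncorrected statement.

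**Conclusions** Neither condition requires a computation involving more than one layer.

**Keywords** Reservoir Computing · Deep Echo State Networks · Echo State Property · Stability · Contractivity

## 1 Introduction

An Echo State Network (ESN) processes a signal with a fixed recurrent layer, the reservoir, and learns only a readout. For this to work, the reservoir must forget its initial state. Jaeger [6] called this requirement the Echo State Property (ESP). He gave a necessary condition for it in terms of the spectral radius of the recurrent matrix, and a sufficient condition in terms of its norm. Leaky units are treated in [7]. Mayer [11] extended the sufficient condition to a single reservoir of norm exactly 1, using a contraction factor that depends on the distance between states.

Gallicchio and Micheli [4] carried Jaeger's two conditions over to stacks of reservoirs, called deepESNs. This pair of conditions is the main result of their paper. For necessity, they compute the spectrum of the Jacobian of the whole stack and appeal to instability by linearization. For sufficiency, they derive a recursion for the Lipschitz constants of the layers, combine the constants in a product metric, and iterate the resulting contraction. The recent analysis of deep residual reservoirs in [14] follows the same plan.

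It is known that the sufficient condition need not involve the weights between layers. Ma, Shen and Cottrell [10] obtain the ESP of a related architecture when each recurrent matrix has norm below 1, and Singh and Raman [15] discuss a layer-wise condition for leaky stacks. There are analogous results for gated networks [1,2]. The standard argument for such cascades is quantitative. One bounds the error that each layer passes to the next and then solves the resulting inequalities, for example by bounding the powers of a comparison matrix [2].

The aim of this paper is to prove both conditions without any estimate across layers. The tools are classical. Induction along a cascade goes back at least to the fiber contraction theorem of Hirsch and Pugh [5]. Replacing a contraction constant by compactness is Edelstein's idea [3], and detecting instability with a quadratic form is Lyapunov's [9]. Our contribution is to apply them to one well-chosen layer. We also use a rank argument, for which we know no earlier source, to supply a step that is missing from the proof of necessity in [4].

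Section 2 recalls the model. Section 3 proves the necessary condition and then the sufficient one, which can be read independently. Section 4 shows that the corrections to the necessary condition cannot be avoided, and Section 5 concludes.

## 2 The Deep Echo State Network Model

A deepESN has $N_L$ layers of $N_R$ units. As in [4], the input $\mathbf u(t)$ takes values in a compact subset of $\mathbb R^{N_U}$. Layer $i$ has:

- a state $\mathbf x^{(i)}(t)\in\mathbb R^{N_R}$;
- an input matrix $\mathbf W_{in}^{(i)}$ and a recurrent matrix $\hat{\mathbf W}^{(i)}$;
- a bias $\boldsymbol\theta^{(i)}$ and a leaking rate $a^{(i)}\in[0,1]$.

We regard the input as layer zero, $\mathbf x^{(0)}(t)=\mathbf u(t)$. For $i=1,\dots,N_L$ the dynamics are

$$\mathbf x^{(i)}(t)=G^{(i)}\big(\mathbf x^{(i-1)}(t),\,\mathbf x^{(i)}(t-1)\big),\tag{1}$$

where

$$G^{(i)}(\mathbf v,\mathbf p)=(1-a^{(i)})\,\mathbf p+a^{(i)}\tanh\big(\mathbf W_{in}^{(i)}\mathbf v+\boldsymbol\theta^{(i)}+\hat{\mathbf W}^{(i)}\mathbf p\big).\tag{2}$$

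Every trajectory is bounded, because each new coordinate is a convex combination of the old one and a number in $[-1,1]$.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\rho(\cdot)$ for the spectral radius. The *global spectral radius* of [4] is

$$\rho_g=\max_{1\le k\le N_L}\rho(\mathbf A^{(k)}),\qquad \mathbf A^{(k)}=(1-a^{(k)})\mathbf I+a^{(k)}\hat{\mathbf W}^{(k)}.\tag{3}$$

## 3 Analysis of the Dynamics, One Layer at a Time

We use the notion of ESP in [4, Definition 1].

**Definition 1 (Echo State Property)** A deepESN has the ESP if any two trajectories $\mathbf x,\mathbf y$ driven by the same input sequence satisfy

$$\lim_{t\to\infty}\|\mathbf x^{(i)}(t)-\mathbf y^{(i)}(t)\|=0\qquad(i=1,\dots,N_L).\tag{4}$$

It has the ESP *around the zero state* if equation 4 holds for the null input and all initial states in some neighborhood of zero.

### 3.1 Stability and the Necessary Condition

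With zero biases and null input, the zero state is a fixed point. By the chain rule, the *linearized network* at this point is obtained by replacing $\tanh$ with the identity in equation 2.

The necessary condition for the linearized network needs no preparation. The next two lemmas serve only for the passage to the non-linear network, which [4] makes by citation. We write $f^t$ for the $t$-th iterate of a map $f$, and $Df$ for its Jacobian.

**Lemma 1 (An expanding quadratic form)** *Let $f:\mathbb R^N\to\mathbb R^N$ be continuously differentiable, with $\rho(Df(\mathbf 0))>1$. There are a number $c>1$, a closed ball $B$ around $\mathbf 0$, and a quadratic form $Q$ taking a positive value, such that for all $\mathbf p,\mathbf q\in B$ and $\mathbf h\in\mathbb R^N$,*

$$Q\big(f(\mathbf p)-f(\mathbf q)\big)\ge c\,Q(\mathbf p-\mathbf q),\qquad Q\big(Df(\mathbf p)\mathbf h\big)\ge c\,Q(\mathbf h).\tag{5}$$

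*Proof* Put $\mathbf A=Df(\mathbf 0)$, and let $\mathbf z$ be a complex eigenvector whose eigenvalue $\lambda$ has $|\lambda|>1$. Choose $c\in(1,|\lambda|^2)$ outside the finite spectrum of the linear map $\mathbf P\mapsto\mathbf A^T\mathbf P\mathbf A$ on real symmetric matrices. Then some real symmetric $\mathbf P$ solves

$$\mathbf A^T\mathbf P\mathbf A-c\,\mathbf P=\mathbf I.$$

Let $Q(\mathbf h)=\mathbf h^T\mathbf P\mathbf h$. Multiplying by $\mathbf z^*$ and $\mathbf z$ gives $(|\lambda|^2-c)\big(Q(\operatorname{Re}\mathbf z)+Q(\operatorname{Im}\mathbf z)\big)=\|\mathbf z\|^2$, so $Q$ takes a positive value.

The matrix $\mathbf M^T\mathbf P\mathbf M-c\mathbf P$ is positive definite for all $\mathbf M$ in some ball around $\mathbf A$. Choose $B$ so that $Df$ maps it into that ball. Equation 5 follows by taking for $\mathbf M$ first the average of $Df$ along the segment from $\mathbf q$ to $\mathbf p$, and then $Df(\mathbf p)$. □

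**Lemma 2 (Attracting fixed points of analytic maps)** *Let $f:\mathbb R^N\to\mathbb R^N$ be real analytic, with $f(\mathbf 0)=\mathbf 0$. If $f^t(\mathbf p)\to\mathbf 0$ for every $\mathbf p$ near $\mathbf 0$, then $\rho(Df(\mathbf 0))\le1$.*

If the convergence is uniform, as in Jaeger's formulation of the ESP, this is immediate from Lemma 1. All orbits starting close enough to $\mathbf 0$ then stay in $B$, while $Q(f^t(\mathbf p))\ge c^tQ(\mathbf p)$ is unbounded for a small $\mathbf p$ with $Q(\mathbf p)>0$. The general case is proved in Appendix A.

**Theorem 1 (Necessary condition for the ESP)** *Consider a deepESN with zero biases, for which the null input is admissible.*

*(a) If the linearized network has the ESP around the zero state, then $\rho_g<1$.*

*(b) If the network itself has the ESP around the zero state, then $\rho_g\le1$.*

*Proof* Fix $k$ and apply the null input. Start layer $k$ at a small $\mathbf p$ and all other layers at zero. The layers below $k$ stay at zero, so layer $k$ iterates the map

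$$f(\mathbf p)=(1-a^{(k)})\mathbf p+a^{(k)}\tanh(\hat{\mathbf W}^{(k)}\mathbf p),$$

or, in the linearized network, the matrix $Df(\mathbf 0)=\mathbf A^{(k)}$. Comparison with the zero trajectory shows that these iterates tend to $\mathbf 0$. In case (a) this means $(\mathbf A^{(k)})^t\to\mathbf 0$, so $\rho(\mathbf A^{(k)})<1$. In case (b), Lemma 2 gives $\rho(\mathbf A^{(k)})\le1$. □

*Remark 1* The proof in [4] infers from the instability of zero that some orbit fails to converge to zero. This inference needs an argument, since an unstable fixed point of a continuous map can attract every orbit (see the circle map in [13]). Appendix A supplies it. The usual route to such conclusions uses a center-stable manifold theorem and a non-degeneracy assumption on the map [8]; see [12] for recent work in that direction. Appendix A uses neither, so it also covers singular recurrent matrices.

### 3.2 Contractivity and the Sufficient Condition

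Theorem 2 of [4] asserts the ESP under the hypothesis that, with $C^{(0)}=0$,

$$C^{(i)}=(1-a^{(i)})+a^{(i)}\big(C^{(i-1)}\|\mathbf W_{in}^{(i)}\|+\|\hat{\mathbf W}^{(i)}\|\big)<1\qquad(i=1,\dots,N_L).\tag{6}$$

All terms are non-negative, so equation 6 forces $a^{(i)}>0$ and $\|\hat{\mathbf W}^{(i)}\|<1$. The following statement therefore contains that theorem.

**Theorem 2 (Sufficient condition for the ESP)** *If $a^{(i)}>0$ and $\|\hat{\mathbf W}^{(i)}\|\le1$ for every $i$, then the deepESN has the ESP, whatever its biases and its matrices $\mathbf W_{in}^{(i)}$.*

*Proof* The matrix $\hat{\mathbf W}^{(i)}$ does not increase distances, and $\tanh$ strictly decreases every non-zero distance. Since $a^{(i)}>0$, equation 2 gives

$$\|G^{(i)}(\mathbf v,\mathbf p)-G^{(i)}(\mathbf v,\mathbf q)\|<\|\mathbf p-\mathbf q\|\qquad\text{whenever }\mathbf p\ne\mathbf q.\tag{7}$$

Take two trajectories with the same input, and put $\delta_i=\limsup_{t\to\infty}\|\mathbf x^{(i)}(t)-\mathbf y^{(i)}(t)\|$. These numbers are finite, and $\delta_0=0$. Suppose that they do not all vanish, and let $i$ be the lowest layer with $\delta_i>0$.

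Choose times $t\to\infty$ along which the distance in layer $i$ tends to $\delta_i$. By boundedness, along a subsequence,

$$\mathbf x^{(i)}(t-1)\to\mathbf p,\qquad \mathbf y^{(i)}(t-1)\to\mathbf q,\qquad \mathbf x^{(i-1)}(t)\to\mathbf v.$$

Since $\delta_{i-1}=0$, also $\mathbf y^{(i-1)}(t)\to\mathbf v$. Passing to the limit in equation 1, we obtain

$$\delta_i=\|G^{(i)}(\mathbf v,\mathbf p)-G^{(i)}(\mathbf v,\mathbf q)\|<\|\mathbf p-\mathbf q\|\le\delta_i.$$

Here the equality shows that $\mathbf p\ne\mathbf q$, so equation 7 applies, and the last inequality holds by the definition of $\delta_i$. This is a contradiction. □

*Remark 2* The convergence is uniform over all inputs and over any bounded set of initial states. To see this, take the supremum over all such pairs of trajectories inside the $\limsup$ defining $\delta_i$, and choose a pair of trajectories along with each time $t$. The rest of the proof is unchanged.

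*Remark 3* The proof gives no rate, and under its hypothesis there need not be an exponential one: non-zero orbits of $x\mapsto\tanh x$ satisfy $x(t+1)/x(t)\to1$. Under equation 6, the proof in [4] also yields a geometric rate, although this is not part of the theorem stated there. For completeness, here is that estimate in our notation. The distances $e_i(t)=\|\mathbf x^{(i)}(t)-\mathbf y^{(i)}(t)\|$ satisfy

$$e_i(t)\le\big(1-a^{(i)}+a^{(i)}\|\hat{\mathbf W}^{(i)}\|\big)e_i(t-1)+a^{(i)}\|\mathbf W_{in}^{(i)}\|\,e_{i-1}(t),$$

so induction on $i$ gives $e_i(t)\le C^{(i)}\max_k e_k(t-1)$. Theorem 2 shows that the ESP itself does not depend on this computation.

## 4 On the Sharpness of the Conditions

Theorem 1 of [4] states the strict inequality $\rho_g<1$ for the non-linear network and places no restriction on the biases. Read literally, it is false on both counts.

*The value $\rho_g=1$ is compatible with the ESP.* Take any number of layers, with zero biases, $a^{(i)}=1$ and $\hat{\mathbf W}^{(i)}=\mathbf I$. Then $\rho_g=1$, and the network has the ESP by Theorem 2. For a single layer this phenomenon is already in [11].

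*With a bias, $\rho_g>1$ is compatible with the ESP.* Take the single unit

$$x(t)=\tanh\big(2x(t-1)+u(t)+5\big),\qquad |u(t)|\le1,$$

for which $\rho_g=2$. After one step the state lies in $[-1,1]$. On that interval the argument of $\tanh$ is at least 2, so the update has slope between $0$ and $2/\cosh^2 2<1$. Hence the ESP holds. Zero biases are used tacitly in equations 10 and 27 of [4].

The two conditions meet for networks with zero biases, admissible null input, $a^{(i)}=1$ and normal recurrent matrices. In that case $\rho(\mathbf A^{(i)})=\|\hat{\mathbf W}^{(i)}\|$, and Theorems 1 and 2 give

$$\text{ESP}\iff\rho_g\le1,$$

at every depth and for arbitrary weights between layers. Thus the threshold 1 cannot be improved in either theorem.

## 5 Conclusions

Both echo state conditions for a deepESN can be read off the lowest layer in which two trajectories disagree.

For the sufficient condition, one subsequence replaces the recursion for contraction coefficients, the contraction in the product metric and its iteration (Lemmas 3 and 4 and Appendices B and C of [4]). It also dispenses with the estimate between layers on which the standard cascade argument rests. The result is stronger, since it includes recurrent matrices of norm 1.

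For the necessary condition, a choice of initial state replaces the block Jacobian and the computation of its spectrum (Lemma 2 and Appendix A of [4]). Our two lemmas do not involve depth. They prove the passage from the linear to the non-linear system, which [4] partly cites and partly assumes.

## A Proof of Lemma 2

Suppose that $\rho(Df(\mathbf 0))>1$. Take $c$, $B$ and $Q$ from Lemma 1, and a vector $\mathbf w$ with $Q(\mathbf w)>0$.

The closed sets $\{\mathbf p: f^t(\mathbf p)\in B\text{ for all }t\ge n\}$, $n\ge1$, cover a neighborhood of $\mathbf 0$. By Baire's theorem, one of them contains an open ball $O$; fix its index $n$. For $\mathbf p,\mathbf p'\in O$ and $t\ge n$ we have $Q(f^t(\mathbf p')-f^t(\mathbf p))\le0$. Indeed, by equation 5 a positive value would grow without bound, although both orbits remain in $B$. Setting $\mathbf p'=\mathbf p+\varepsilon\mathbf h$, dividing by $\varepsilon^2$ and letting $\varepsilon\to0$, we find

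$$Q\le0\ \text{ on the range of }Df^t(\mathbf p)\qquad(\mathbf p\in O,\ t\ge n).\tag{8}$$

Let $r(t)$ be the largest rank of $Df^t$ on $\mathbb R^N$, and choose $m\ge1$ minimizing $r(m)$. The minors of $Df^{n+m}$ are analytic, so a minor that vanishes on $O$ vanishes everywhere. Hence some $\mathbf p\in O$ satisfies

$$\operatorname{rank}Df^{n+m}(\mathbf p)=r(n+m)\ge r(m).$$

Put $\mathbf q=f^n(\mathbf p)$. The chain rule gives $Df^{n+m}(\mathbf p)=Df^m(\mathbf q)\,Df^n(\mathbf p)$, and $Df^m(\mathbf q)$ has rank at most $r(m)$. Therefore $Df^{n+m}(\mathbf p)$ and $Df^m(\mathbf q)$ have the same range. But the orbit of $\mathbf q$ stays in $B$, so equation 5 gives

$$Q\big(Df^m(\mathbf q)\mathbf w\big)\ge c^mQ(\mathbf w)>0,$$

which contradicts equation 8. □
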